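# SUPPORT-GRAPH SPLITTINGS WITH SMALL STARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support-graph theory bounds the support $\sigma(A,B)$ of two graph Laplacians by splitting $\tau B-A$ into pieces that compare a path with an edge, or a star with a clique. We determine how large the stars must be. For Laplacians on the same $n$ vertices, we give pairs on which every splitting into weighted stars with at most $k$ leaves overestimates the support by a factor $\Omega((\log n)^{1+\log_2(k/(k-1))})$. We then prove that some splitting into stars with $O(\log\log n)$ leaves always comes within a factor $O(\log n)$. Hence $\Theta(\log\log n)$ leaves are necessary and sufficient to match, up to a constant, the worst-case accuracy of unrestricted stars. The upper bound is an existence result.

## 1. Introduction.

This paper studies the accuracy of the technique presented by Bern, Gilbert, Hendrickson, Nguyen, and Toledo [4], which originates in work of Vaidya and of Gremban and Miller. The *support* $\sigma(A,B)$ is the least $\tau\ge0$ for which $\tau B-A$ is positive semidefinite. The technique bounds it by splitting $\tau B-A$ into pieces covered by two lemmas. The Congestion-Dilation Lemma supports an edge by a path. The Clique-Star Lemma supports a clique by a star.

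Paths suffice in [4] for a two-dimensional incomplete factorization, and stars with three leaves are used in three dimensions. This raises the question of whether a fixed number of leaves is always as good as any number. We show that it is not, and that the number required is of order $\log\log n$.

The paper has three parts. In §2 and §3 we translate splittings into metric inequalities and prove the lower bound. In §4 we deduce the upper bound from a smoothing theorem. That theorem is the main work of the paper, and it occupies §5 through §7. We conclude in §8.

### 1.1. A Summary of the Results.

Throughout, $A$ and $B$ are Laplacians of graphs with nonnegative weights on the same set $V$ of $n\ge16$ vertices. The letters $c,C$ and the symbols $O,\lesssim,\asymp$ refer to absolute constants.

Take a center $z$, at most $k$ leaves $v_i$, and weights $w_i>0$ with sum $w$. The corresponding *$k$-star matrix* is

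$$\frac1w\,yy^T,\qquad y=\sum_i w_i(\mathbf 1_z-\mathbf 1_{v_i}).$$

It is the Laplacian of the star minus the Laplacian of the clique with weights $w_iw_j/w$. Equal weights give the Clique-Star Lemma. Let $\mathcal S_k$ be the cone of sums of $k$-star matrices, and put

$$\sigma_k(A,B)=\inf\{\tau\ge0:\ \tau B-A\in\mathcal S_k\},\qquad \operatorname{gap}_k(n)=\sup\frac{\sigma_k(A,B)}{\sigma(A,B)}.$$

The supremum is over pairs with $0<\sigma(A,B)<\infty$. Edges may cancel between pieces, so a clique edge of one piece can serve as a star edge of another. General congruence transformations and preconditioners with extra vertices, which also appear in [4], are outside this model.

Write $\alpha_k=1+\log_2\frac{k}{k-1}$.

THEOREM 1.1. *For every $n\ge16$ there are Laplacians $A,B$ of connected graphs, with $\sigma(A,B)$ and $\sigma(B,A)$ both $O(1)$, such that $\sigma_k(A,B)\ge c(\log n)^{\alpha_k}$ for all $k\ge2$.*

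THEOREM 1.2. *If $k\ge C\log\log n$, then $\sigma_k(A,B)\le C\log n\cdot\sigma(A,B)$ for all Laplacians $A,B$ on $n$ vertices.*

Since $\alpha_k\ge1+1/k$, the two theorems locate the threshold.

COROLLARY 1.3. *For $k=k(n)\ge2$ we always have $\operatorname{gap}_k(n)=\Omega(\log n)$. We have $\operatorname{gap}_k(n)=O(\log n)$ if and only if $k=\Omega(\log\log n)$.*

The closest earlier result concerns paths. Kahale [13] showed that the best path bound on a spectral gap loses a factor $\Theta(\log^2n)$ in the worst case. More generally, $\operatorname{gap}_2(n)=\Theta(\log^2n)$ follows from Bourgain's embedding theorem and its sharpness [6, 18].

The metric inequalities dual to star matrices are those of Lang, Schroeder, and Sturm for nonnegative curvature [16, 23]. In geodesic spaces, three leaves imply all the others [17], but the spaces that arise here are finite. For unrestricted stars, the bound $\Omega(\log n)$ follows from Andoni, Naor, and Neiman [1], who also use powers of metrics as examples. The exponent $\alpha_k$ occurs in Doust and Weston's work on tree metrics [8].

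The unrestricted case of Theorem 1.2 is comparatively easy, because random walks are then diffusive, as Ohta proved in nonnegative curvature [20]. With $k$ leaves, each doubling of a walk can lose a factor $k/(k-1)$. Over $\log n$ doublings, this estimate calls for $k$ of order $\log n$. Our contribution is the exponential reduction to $\log\log n$, together with its optimality.

## 2. Basic Theory of Star Splittings.

This section gives the dual description of $\mathcal S_k$. For a metric $d$ on $V$, let

$$\langle x,y\rangle_z=\tfrac12\big(d(z,x)^2+d(z,y)^2-d(x,y)^2\big),$$

and extend this bilinearly to measures on $V$. We call $d$ a *$k$-star metric* if $\langle\mu,\mu\rangle_z\ge0$ for every $z$ and every nonnegative measure $\mu$ with at most $k$ atoms. For a symmetric matrix $L$ with zero row sums, write $L(d)=-\sum_{u<v}L_{uv}d(u,v)^2$.

### 2.1. The Duality Lemma: Testing a Splitting on Metrics.

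LEMMA 2.1 (Duality Lemma). *Let $k\ge2$. Then $L\in\mathcal S_k$ if and only if $L(d)\ge0$ for every $k$-star metric $d$.*

*Proof.* The cone $\mathcal S_k$ is closed, since it is generated by a compact set of matrices of trace one. Every linear functional has the form $-\sum_{u<v}L_{uv}D(u,v)$. On a star matrix its value is $w^{-1}\sum_{i,j}w_iw_j\langle v_i,v_j\rangle_z$, with $D$ in place of $d^2$.

If all these values are nonnegative, one leaf gives $D\ge0$ and two leaves give the triangle inequality for $\sqrt D$. Adding a small positive constant to the off-diagonal values of $D$ preserves the inequalities and makes $\sqrt D$ a metric. The separation theorem completes the proof. □

The Congestion-Dilation Lemma holds for squared distances in every metric, by Cauchy–Schwarz. Its pieces therefore lie in $\mathcal S_2$.

### 2.2. The Sampling Lemma: Large Stars from Small Ones.

LEMMA 2.2 (Sampling Lemma). *Let $d$ be a $k$-star metric. Let $\varsigma$ be a bounded random nonnegative measure with at most $j$ atoms and mean $\mu$. If $l=\lfloor k/j\rfloor\ge2$, then*

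$$-\langle\mu,\mu\rangle_z\le\frac{E\langle\varsigma,\varsigma\rangle_z}{l-1}.$$

*Proof.* Apply the definition to a sum of $l$ independent copies of $\varsigma$, and take expectations. □

In particular, if $x,x'$ are independent and identically distributed, the case $j=1$ gives

$$E\,d(x,x')^2\le2^{\alpha_k}E\,d(z,x)^2.\tag{2.1}$$

## 3. The Lower Bound.

LEMMA 3.1. *If $\rho$ is a metric, then $d=\rho^{\alpha_k/2}$ is a $k$-star metric.*

*Proof.* Let $\alpha=\alpha_k$. For $1<\alpha<2$ there is $c_\alpha>0$ with $a^\alpha=c_\alpha\int_0^\infty(e^{-at}-1+at)t^{-\alpha-1}dt$ for all $a\ge0$. Hence

$$(a+b)^\alpha-a^\alpha-b^\alpha=c_\alpha\int_0^\infty(1-e^{-at})(1-e^{-bt})\frac{dt}{t^{\alpha+1}}\le(2^\alpha-2)(ab)^{\alpha/2},$$

by Cauchy–Schwarz. The outer inequality also holds for $\alpha=2$. Since $2^\alpha-2=2/(k-1)$, the triangle inequality for $\rho$ gives

$$\langle x,y\rangle_z\ge-\frac{d(z,x)d(z,y)}{k-1}.$$

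If $\mu$ has atoms $v_i$ of weight $w_i$, put $y_i=w_id(z,v_i)$. With at most $k$ atoms,

$$\langle\mu,\mu\rangle_z\ge\sum_iy_i^2-\frac1{k-1}\sum_{i\ne j}y_iy_j\ge0.\qquad\square$$

*Proof of Theorem 1.1.* Let $B$ be the Laplacian of a bounded-degree expander with path metric $\rho$. Let $A$ be the Laplacian of the complete graph with weights $1/n$. The nonzero eigenvalues of both matrices are $\Theta(1)$.

For $d=\rho^{\alpha_k/2}$ we have $B(d)\lesssim n$. A constant fraction of all pairs satisfy $\rho\gtrsim\log n$, so $A(d)\gtrsim n(\log n)^{\alpha_k}$. Lemmas 2.1 and 3.1 give $\sigma_k(A,B)\ge A(d)/B(d)$. □

## 4. The Upper Bound.

The next theorem removes an additive error from a Lipschitz condition. We use it here and prove it in §7.

THEOREM 4.1 (Smoothing Theorem). *Let $d$ be a $k$-star metric on at most $n$ points, let $\Delta>0$, and let $f$ map these points to $\mathbb R^m$ with*

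$$|f(u)-f(v)|\le d(u,v)+\Delta.$$

*If $k\ge C\log(m+\log n)$, then there is a $C$-Lipschitz map $F$ into $\mathbb R^m$ with $\max|F-f|\le(m+\log n)^C\Delta$.*

We will embed every $k$-star metric in Hilbert space with distortion $O(\sqrt{\log n})$. Naor and Ren [19] follow a related plan for subsets of $L_p$, combining coarse embeddings with Lipschitz extension. We borrow the comparison of Hellinger energy with entropy from work on random walks (see [3]), and the use of volume growth across scales from [15].

### 4.1. A Single Scale.

LEMMA 4.2. *Let $k\ge C\log\log n$, let $r>0$, and color a $k$-star metric space of at most $n$ points with $q$ colors, $2\le q\le n^2$. Call two points separated if their closed $r$-balls share no color. There is a map into the unit sphere of a Hilbert space that is $C\sqrt{\log q}/r$-Lipschitz and puts separated points at distance at least $c$.*

*Proof.* Let $T=(\log n)^{C_1}$, with $C_1$ large. Taking the constant in the bound on $k$ large enough ensures $T^{\alpha_k-1}\le2$.

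Suppose that $A\preceq B$ are Laplacians and that all edges of $A$ join separated points. Write $w(A),w(B)$ for their total edge weights. We first show that

$$w(A)\lesssim\log q\,\big(B(d)/r^2+w(B)/T\big).\tag{4.1}$$

We may assume $w(B)/T<w(A)/(2\ln q)$, and we discard vertices that are isolated in both graphs. Define

$$\kappa_u=\frac{A_{uu}}{2\ln q}+\frac{B_{uu}}T,\qquad K=\operatorname{diag}(\kappa_u),\qquad P=I-\frac{K^{-1}B}T.$$

The matrix $P$ is stochastic and reversible with respect to $\kappa$. So is

$$H=(B+K)^{-1}K=\sum_{j\ge0}\frac{T^j}{(T+1)^{j+1}}P^j.$$

Let $D_j=\sum_{u,v}\kappa_u(P^j)_{uv}d(u,v)^2$. Then $D_1=2B(d)/T$, and (2.1) gives $D_{2j}\le2^{\alpha_k}D_j$. Since $\sqrt{D_j}$ is subadditive, binary expansion gives $D_j\lesssim j^{\alpha_k}D_1$. Thus

$$\sum_{u,v}\kappa_uH_{uv}d(u,v)^2\lesssim T^{\alpha_k-1}B(d)\lesssim B(d).\tag{4.2}$$

Let $\chi_i$ be the indicator of color $i$, and put $y_i=H\chi_i$, so that $By_i=K(\chi_i-y_i)$. On each component of $B$, the vector $y_i$ is positive or identically zero. The inequality $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$ gives

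$$\sum_i\sqrt{y_i}^{\,T}B\sqrt{y_i}\le-\frac14\sum_{u,i}\kappa_uy_i(u)\ln y_i(u)\le\frac{\ln q}4\operatorname{tr}K\le\frac{w(A)}2.$$

The same bound holds with $A$ in place of $B$.

Let $e_u=\sum_{v:\,d(u,v)>r}H_{uv}$. For separated $u,v$ we have $\sum_i\sqrt{y_i(u)y_i(v)}\le\sqrt{e_u}+\sqrt{e_v}$, and therefore

$$1\le\sum_i\big(\sqrt{y_i(u)}-\sqrt{y_i(v)}\big)^2+16(e_u+e_v).$$

Summing over the edges of $A$ gives $w(A)\le32\sum_uA_{uu}e_u$. Markov's inequality and (4.2) now prove (4.1).

It follows that there is a Euclidean map $f$ with

$$\mathbf 1_{\{u,v\text{ separated}\}}\le|f(u)-f(v)|^2\le C\log q\,\big(d(u,v)^2/r^2+1/T\big).$$

Otherwise a linear functional would strictly separate this compact box from the closed cone of squared Euclidean distances. Its positive coefficients would define $B$, and its negative coefficients on separated pairs would define an $A\preceq B$ violating (4.1).

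By the Johnson–Lindenstrauss lemma [12], we may take $f$ to have dimension $O(\log n)$, at a constant cost in the upper bound. Theorem 4.1 gives a $C\sqrt{\log q}/r$-Lipschitz map $F$ with $|F-f|\le(\log n)^C/\sqrt T\le1/4$. Finally, compose $F$ with the map into a Hilbert sphere whose inner products are $e^{-|x-y|^2}$. □

### 4.2. Combining the Scales.

*Proof of Theorem 1.2.* Let $d$ be a $k$-star metric, and let $v(x,r)$ count the points in the closed $r$-ball about $x$. For $r\in2^{\mathbb Z}$ and $j\in\{1,2,4,\dots\}$, define

$$Y_0=\Big\{x:\ j\le\log_2\frac{v(x,32r)}{v(x,r)}<2j\Big\},\qquad t(x)=\big(r/2-d(x,Y_0)\big)_+,\qquad Y=\{t>0\}.$$

Choose a maximal set of centers in $Y_0$ with pairwise distances greater than $2r$. Color the centers greedily, in decreasing order of $v(\cdot,r)$, so that centers within distance $23r$ get different colors. When $z$ is colored, it and its earlier neighbors have disjoint $r$-balls, each of size at least $v(z,r)$, inside its $32r$-ball. Hence $4^j$ colors suffice.

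Give each point of $Y$ the color of a center within distance $5r/2$. Points of $Y$ at distance in $[8r,16r)$ are then separated. Let $U$ be the map that Lemma 4.2 gives on $Y$. Put $\Phi_{r,j}=tU$ on $Y$, and zero elsewhere. This map is $O(\sqrt j)$-Lipschitz. Let $\Phi$ be the direct sum of all the $\Phi_{r,j}$.

If $\Phi_{r,j}(x)\ne0$, then $j\le\log_2\big(v(x,64r)/v(x,r/2)\big)$. Summing geometrically over $j$ and telescoping over $r$ shows that $\Phi$ is $O(\sqrt{\log n})$-Lipschitz.

Conversely, suppose $8r\le d(x,y)<16r$ and $v(x,r)\le v(y,r)$. Then $x\in Y_0$ for some $j$. If $y\notin Y$, we have $|\Phi_{r,j}(x)-\Phi_{r,j}(y)|=r/2$. If $y\in Y$, this distance is at least $(r/4)|U(x)-U(y)|\gtrsim r$. Hence $|\Phi(x)-\Phi(y)|\gtrsim d(x,y)$.

Applying $A\preceq\sigma(A,B)B$ to the coordinates of $\Phi$ gives $A(d)\lesssim\log n\cdot\sigma(A,B)B(d)$. Lemma 2.1 completes the proof. □

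## 5. Matrix and Martingale Tools.

The dual of Theorem 4.1 concerns vector-valued flows, which must be moved from short edges to long ones. Duality between Lipschitz maps and Markov chains goes back to Ball [2]. We lengthen edges by repeated squaring, as Peng and Spielman do for Laplacians [21].

Independent sampling of leaves loses about $1/k$ at each squaring. If the flow leaving a vertex is Gaussian, however, leaves can be sampled in opposite pairs with no loss. This is antithetic sampling [10]. We show that the deviation from Gaussian is paid for by a concave potential, at a total cost of order $\log(m+\log n)$. Our use of Brownian representations is inspired by the central limit theorems of Eldan, Mikulincer, and Zhai [9].

Fix an integer $M\asymp m+\log n$ that is at least $m$, at least $4\log_2n$, and at least a large absolute constant. Set

$$\Lambda=\ln M,\quad\theta=1-\frac1\Lambda,\quad p=2\theta,\quad\zeta=M^{-3},\quad\eta=M^{-12},\quad W=\lceil\log_2(1/\eta)\rceil.$$

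We will repeatedly use the fact that $x^{1-\theta}\asymp1$ when $x$ is a fixed power of $M$.

### 5.1. A Concave Potential.

In this section $Q,Q',\Sigma$ are positive semidefinite $m$-by-$m$ matrices, and $|\cdot|$ is the Frobenius norm. Define

$$\psi(Q)=\operatorname{tr}Q^\theta,\qquad h(Q,Q')=|Q^{1/2}-Q'^{1/2}|.$$

The function $\psi$ is monotone, concave, and subadditive, and $X\mapsto\psi(XX^T)^{1/p}$ is a norm [5]. Moreover,

$$(\operatorname{tr}Q)^\theta\le\psi(Q)\le e(\operatorname{tr}Q)^\theta\le e^3(\operatorname{tr}Q+M^{-2}).\tag{5.1}$$

LEMMA 5.1.

(a) *For Hilbert–Schmidt operators $X,X'$ into $\mathbb R^m$, we have $h(XX^T,X'X'^T)\le2|X-X'|$.*

(b) *If $Q\preceq2\Sigma$, then $h(2\Sigma-Q,\Sigma)\le4h(Q,\Sigma)$.*

(c) *With $s=\operatorname{tr}(Q+Q')$,*

$$h(Q,Q')^p\lesssim\Lambda\Big(\psi\Big(\frac{Q+Q'}2\Big)-\frac{\psi(Q)+\psi(Q')}2\Big)+\eta s^\theta.$$

*Proof.* By continuity we may assume that all the symmetric matrices involved are definite. Put

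$$\chi(Q,Q')=\sup_{Z=Z^T}\big(2\operatorname{tr}Z(Q-Q')-\operatorname{tr}Z(Q+Q')Z\big).$$

If $Q=XX^T$ and $Q'=X'X'^T$, then

$$\operatorname{tr}Z(Q-Q')\le|X-X'|\,|Z(X+X')|\le|X-X'|\sqrt{2\operatorname{tr}Z(Q+Q')Z}.$$

Thus $\chi\le2|X-X'|^2$, and in particular $\chi\le2h^2$.

For the other direction, let $S=Q^{1/2}+Q'^{1/2}$, $D=Q^{1/2}-Q'^{1/2}$, and $Z=2\int_0^\infty e^{-tS}De^{-tS}dt$. Then $SZ+ZS=2D$, so $\operatorname{tr}Z(Q-Q')=|D|^2$. In an eigenbasis of $S$ we find $|SZ|^2\le2|D|^2$. Since $-S\preceq D\preceq S$, the operator norm of $Z$ is at most one. Therefore

$$\operatorname{tr}Z(Q+Q')Z=\tfrac12\big(|SZ|^2+|DZ|^2\big)\le\tfrac32|D|^2,$$

and $\chi\ge h^2/2$. This proves (a).

For (b), the inequality $3\Sigma-Q\succeq(\Sigma+Q)/3$ gives $\chi(2\Sigma-Q,\Sigma)\le3\chi(\Sigma,Q)$.

For (c), consider a point of the segment from $Q$ to $Q'$, with eigenvalues $\lambda_i$. In its eigenbasis, the divided-difference formula [5] shows that minus the second derivative of $\psi$ along the segment is at least

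$$\theta(1-\theta)s^{\theta-1}\sum_{i,j}\frac{(Q-Q')_{ij}^2}{\lambda_i+\lambda_j}\ge\tfrac12\theta(1-\theta)s^{\theta-1}\chi(Q,Q').$$

The concavity gap is therefore at least $ch^2s^{\theta-1}/\Lambda$. Finally, $h^p\le\eta^{p-2}h^2s^{\theta-1}+\eta^ps^\theta$, by comparing $h$ with $\eta\sqrt s$. □

### 5.2. The Completion Lemma: Making a Martingale Gaussian.

Let $Z$ be a square-integrable $\mathbb R^m$-valued function of a scalar Brownian path $(\omega_t)_{0\le t\le1}$. Write

$$Z=EZ+\int_0^1X_Z(t)\,d\omega_t,\qquad[Z]=\int_0^1X_Z(t)X_Z(t)^Tdt.$$

We regard $X_Z$ as an operator from $L^2[0,1]$ to $\mathbb R^m$, so that the quadratic variation is $[Z]=X_ZX_Z^T$. The Burkholder–Davis–Gundy inequalities, with constants independent of $m$ [14], state that

$$\big\|\,|X_Z|\,\big\|_q\asymp\|Z-EZ\|_q\qquad(3/2\le q\le6).\tag{5.2}$$

LEMMA 5.2 (Completion Lemma). *Let $EZ=0$, let $Q=[Z]$, and let $\Sigma$ be deterministic. There are functions $\tilde Z$ and $R\succeq0$ of the Brownian path such that*

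$$\|Z-\tilde Z\|_p\lesssim\|h(Q,\Sigma)\|_p,\qquad h(R,\Sigma)\lesssim h(Q,\Sigma),$$

*and $\tilde Z+R^{1/2}g$ has law $N(0,2\Sigma)$ for an independent standard Gaussian $g$.*

*Proof.* Define $d\tilde Z_t=(I-P_t)X_Z(t)\,d\omega_t$, where $P_t$ is the orthogonal projection onto the kernel of $R_t=2\Sigma-[\tilde Z]_t$. To construct this process, hold $P_t$ fixed until the kernel grows, which happens at most $m$ times. Then $R_t\succeq0$ and the projections increase.

Put $R=R_1$, $P=P_1$, and $a=\operatorname{tr}[Z-\tilde Z]=\int|P_tX_Z(t)|^2dt$. We have

$$2\operatorname{tr}P\Sigma=\operatorname{tr}P[\tilde Z]=\int|(P-P_t)X_Z(t)|^2dt=\operatorname{tr}PQ-a.$$

Consequently

$$h(Q,\Sigma)\ge\sqrt{\operatorname{tr}PQ}-\sqrt{\operatorname{tr}P\Sigma}\ge(1-2^{-1/2})\sqrt a.$$

The two estimates follow from (5.2) and Lemma 5.1(a),(b).

For every $u$, the process $\exp(iu^T\tilde Z_t+u^T[\tilde Z]_tu/2)$ is a bounded martingale. Hence $\tilde Z+R^{1/2}g$ has characteristic function $e^{-u^T\Sigma u}$. □

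## 6. Two Operations on Networks.

Fix the metric space $(V,d)$ and the map $f$ of Theorem 4.1. Rescale $d,f,\Delta$ together so that $\Delta^2=2^{M-3W}/M$. Then $n\le\Delta\le2^{M/2}$. Put $\varepsilon=1/(\lfloor k/2\rfloor-1)$. The hypothesis on $k$ lets us take $\varepsilon\Lambda$ below any fixed constant.

DEFINITION 6.1. *A network $N$ of level $\ell$ consists of the following.*

1. *A standard Borel space of directed edges with a finite measure $\nu$ and a measure-preserving involution $e\mapsto\bar e$. The involution exchanges the tail $e^-\in V$ and the head $e^+\in V$. The edges with tail $x$ have measure $\pi_x>0$.*
2. *A square-integrable flow $\xi(e)\in\mathbb R^m$ with $\xi(\bar e)=-\xi(e)$.*
3. *For each $x$, a presentation: a measurable function of a Brownian path that generates a random edge leaving $x$, distributed in proportion to $\nu$.*

Presentations always exist. To generate several objects in succession, we use consecutive subintervals of Brownian time.

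We write $E$ and $\|\cdot\|_q$ for integration against $\nu$ and any auxiliary randomness. We write $E_x$ for expectation given the tail $x$, and put $\mu_x=E_x\xi$. For a function $Z$ on edges, $[Z]$ is computed in the presentation at the tail. Set $Q=[\xi]$ and $\Psi(Z)=E\psi([Z])$. By §5, $\Psi^{1/p}$ is a seminorm, and

$$\Psi(Z)\lesssim\|Z\|_p^p,\qquad\|h([Z],[Z'])\|_p\lesssim\|Z-Z'\|_p.\tag{6.1}$$

The mass, energy, cost, and potential of $N$ are

$$|N|=\sum_x\pi_x,\qquad\mathcal E=E|\xi|^2,\qquad\mathcal D=2^{-\ell}E\,d(e^-,e^+)^2,\qquad\Psi(N)=\Psi(\xi).$$

Its divergence is $\operatorname{div}_x=2^{-\ell/2}\pi_x\mu_x$. The quantity that we want to bound is

$$\Pi=2^{-\ell/2}E\,\xi^T\big(f(e^+)-f(e^-)\big)=-2\sum_x\operatorname{div}_x^Tf(x).$$

We call $N$ *admissible* if $0\le\ell\le M$ and, for all $x$,

$$|\mu_x|\le\eta\,2^{(\ell-M)/2},\qquad E_x|\xi|^2\le2+\ell/M.$$

Let $e_1,e_2,\dots$ be the stationary walk in which each edge is generated from the head of the preceding one. Let $\xi_i,Q_i$ belong to $e_i$. Define the *fluctuation* $\gamma$ and the *defect* $\delta$ by

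$$\gamma=E\,h(Q_1,Q_2)^p,\qquad\delta^{1/p}=\min\big(\|\xi-C_{e^-}^{1/2}g\|_p+\|h(Q,C_{e^-})\|_p\big).$$

The minimum is over matrices $C_x\succeq0$ and over couplings in which $g$ is standard Gaussian given the tail. It is attained by compactness. Since $Q_1,Q_2$ are independent given $e_1^+$,

$$\sum_x\pi_x\min_{\Sigma\succeq0}E_xh(Q,\Sigma)^p\le\gamma.\tag{6.2}$$

All these quantities scale linearly with $\nu$. For the rest of this section, $N$ is admissible and $|N|=1$.

### 6.1. Squaring.

Let $N_s$ be the network of level $\ell+s$ whose edges are walks of $T=2^s$ steps, generated in succession, with flow $T^{-1/2}\sum_i\xi_i$.

If $\ell+s\le M$, subtracting the conditional means of the steps changes this flow by at most $\eta$. The centered sum has quadratic variation $T^{-1}\sum_iQ_i$. By (6.1), the quadratic variation of the flow is within $h$-distance $O(\eta)$ of this average in $L^p$, and

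$$\Psi(N_s)=E\psi\Big(T^{-1}\sum_iQ_i\Big)+O(\eta).\tag{6.3}$$

LEMMA 6.2 (Squaring Lemma). *If $\ell<M$, then $N_1$ is admissible, and*

(a) *$\mathcal E-\eta\le\mathcal E(N_1)\le\mathcal E$, $\ \mathcal D(N_1)\le(1+\varepsilon)\mathcal D$, and $|\Pi(N_1)-\Pi|\lesssim\eta(\mathcal D+1)$;*

(b) *$\Psi(N_1)-\Psi(N)\ge c\gamma/\Lambda-C\eta$;*

(c) *$\delta(N_1)\le\frac34\delta+C\gamma+C\eta$.*

*Proof.* Let $P$ be the transition matrix of the walk. The new means are $(\mu+P\mu)/\sqrt2$, and the bound on conditional second moments grows by at most $\sqrt3\,\eta$. This gives admissibility.

Reversibility gives $\mathcal E(N_1)=\mathcal E-\sum_x\pi_x|\mu_x|^2$, an identity valid for every network. It also gives

$$\Pi(N_1)-\Pi=-2^{-\ell/2}\sum_x\pi_x\mu_x^T(Pf-f)(x).$$

Together with (2.1), these identities prove (a). Part (b) follows from (6.3) and Lemma 5.1(c).

For (c), take minimizers $\Sigma_x$ in (6.2), and take optimal $C_z$ and couplings for $\delta$. Write $x=e_1^-$ and $z=e_1^+$. Apply Lemma 5.2 to $\xi_1-\mu_x$ and $\Sigma_x$. The Gaussian $g$ coupled to the second step is independent of the first step. Hence $G=(\tilde Z+R^{1/2}g)/\sqrt2$ has law $N(0,\Sigma_x)$, and

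$$\xi_1+\xi_2-\sqrt2\,G=(\xi_1-\tilde Z)+(\xi_2-C_z^{1/2}g)+(C_z^{1/2}-R^{1/2})g.$$

The first term has $L^p$ norm $O(\gamma^{1/p}+\eta)$. Since $p\le2$, the third has norm at most

$$\|h(C_z,R)\|_p\le\|h(C_z,Q_2)\|_p+C\gamma^{1/p}.$$

By Lemma 5.1(a), the new quadratic variation is within $h$-distance $O(\gamma^{1/p}+\eta)$ of $\Sigma_x$ in $L^p$. Therefore

$$\delta(N_1)^{1/p}\le2^{-1/2}\delta^{1/p}+C\gamma^{1/p}+C\eta,$$

which implies (c). □

### 6.2. Perturbing a Flow.

We will need perturbations that are orthogonal to the Gaussian part of the flow at only one end of an edge. That end may be the head, whereas the potential is measured from the tail. Averaging along a long walk removes the distinction.

LEMMA 6.3 (Perturbation Lemma). *Let $\ell+W\le M$. Suppose that $\xi=G+Y$, that $\|G\|_6,\|Z\|_2\lesssim1$, and that one of $E[GZ^T\mid e^-]$ and $E[GZ^T\mid e^+]$ has trace norm $O(\zeta)$ at every vertex. Then*

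$$\Psi(\xi+Z)\ge2\Psi(N)-\Psi(N_W)-C\big(\|Y\|_p^p+\|Z\|_p^p+\zeta\big).$$

*Proof.* Convexity gives $\Psi(\xi+Z)\ge2\Psi(N)-\Psi(\xi-Z)$, so we bound the last term. At tail $x$, put

$$\{Z,Z'\}=(E_xZ)(E_xZ')^T+X_ZX_{Z'}^T,\qquad U=\{G,Z\}.$$

Then $E_xU=E_xGZ^T$, and $\|U\|_{3/2}\lesssim1$ by (5.2) and Hölder's inequality. Expanding the square gives

$$[\xi-Z]\preceq Q+R-U-U^T,\qquad R=\mu_x\mu_x^T+\{Y,Y\}+2\{Z,Z\}.$$

Let $\operatorname{av}$ denote the average along a walk of $T=2^W$ steps. Concavity, monotonicity, and subadditivity of $\psi$ give

$$\Psi(\xi-Z)\le E\psi(\operatorname{av}Q)+T^{1-\theta}E\psi(R)+C\big(E\|\operatorname{av}U\|_{\rm tr}\big)^\theta.$$

The first term is $\Psi(N_W)+O(\eta)$. The second is $O(\|Y\|_p^p+\|Z\|_p^p+\eta)$.

For the third, the matrices $U-GZ^T$ are martingale differences along the walk. So are $GZ^T-E[GZ^T\mid e^-]$. By reversibility, $GZ^T-E[GZ^T\mid e^+]$ are martingale differences in reversed time.

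Martingale differences $D_i$ in a Hilbert space satisfy $E|\sum D_i|^{3/2}\lesssim\sum E|D_i|^{3/2}$ [22]. Hence

$$E\|\operatorname{av}U\|_{\rm tr}\lesssim\sqrt m\,T^{-1/3}+\zeta\lesssim\zeta.$$

Since $\zeta^\theta\asymp\zeta$, the lemma follows. □

### 6.3. Straightening.

The second operation joins edges that carry nearly opposite flows. Inequality (b) below is the point of the construction: its two sides have the same total weight, up to a negligible error.

LEMMA 6.4 (Straightening Lemma). *If $\ell+W\le M$, there is an admissible network $N'$ of level $\ell+2$ such that*

(a) *$\Pi(N')=\frac12\big(\Pi+\Pi(N_2)\big)$;*

(b) *$\mathcal D(N_1)+2\varepsilon\mathcal D(N')\le(1+\varepsilon+C\zeta)\mathcal D+\varepsilon\mathcal D(N_2)$;*

(c) *$\mathcal E(N')\le\mathcal E+C(\delta+\zeta)$ and $|N'|\le1+\mathcal E(N')+C\eta$;*

(d) *$\Psi(N')\ge2\Psi(N)-\Psi(N_W)-C(\delta+\zeta)$;*

(e) *$\delta(N')\lesssim\delta+\gamma+\gamma(N')+\zeta$.*

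*Proof.* Take optimal matrices $C_z$ and couplings for $\delta$. At tail $z$, put $G=(E_z\xi g^T)g$ and $Y=\xi-G$. Then $G$ is Gaussian, $E_z|G|^2\le3$, and $E_zGY^T=0$.

Hölder's inequality and the equivalence of Gaussian moments give $|E_zZg^T|\lesssim(E_z|Z|^p)^{1/p}$ for every $Z$. Applying this to $Z=\xi-C_z^{1/2}g$ shows that $\|Y\|_p^p\lesssim\delta$.

*Pairing the edges.* At $z$, sample $g$, then an edge $e$ conditioned on the label $g$, and independently a partner $e'$ conditioned on the label $-g$. Call the pair *bad* if either flow has norm greater than $1/\eta$, or if an independent coin of probability $\eta$ comes up. Otherwise call it *good*. The bad probability $\beta_z$ lies in $[\eta,2\eta]$. The symmetry $(g,e,e')\mapsto(-g,e',e)$ gives $E_zG\mathbf 1_{\rm good}=0$.

We attach the label, partner, and coin to each edge as a mark, independently for its two orientations. Presentations generate the marks after the edge, so none of the quantities of $N$ changes.

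Define $r=Y$ on good edges. On bad edges leaving $z$, let $r$ be the constant that makes $E_zr=0$. This constant has norm at most $6$, because

$$|E_zY\mathbf 1_{\rm good}|=|E_z\xi\mathbf 1_{\rm good}|\le\eta+\sqrt{3\cdot6\eta^2}\le6\eta.$$

On a good edge, either $|Y|\le2/\eta$, in which case $|Y|^2\lesssim|Y|^p$, or $|G|>1/\eta$ and $|Y|\le2|G|$. Gaussian tails and Hölder's inequality therefore give

$$\|r\|_2^2+\|r\|_p^p\lesssim\delta+\eta,\qquad\|E_zGr^T\|_{\rm tr}\lesssim\eta^{1/4}=\zeta.\tag{6.4}$$

Put $a=\xi-r$, so that $a=G$ on good edges.

*The new network.* Form three families of edges.

1. *Straight edges.* A good pair gives an edge from $e^+$ to $e'^+$ with flow $-G$. A bad pair gives a loop at $e^+$ with zero flow. The pairs at $z$ have total measure $\pi_z$. At $x$, generate such an edge by generating a marked edge leaving $x$ and using the mark of its reverse.
2. *Retained edges.* A bad edge $e$ gives a copy of $e$ with flow $a(e)/2$, and the reverse of that copy. Each has measure $2\,d\nu(e)$. Their presentations are arbitrary.
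3. *Four-step edges.* Take the edges $(e_1,\dots,e_4)$ of $N_2$, and add $r(e_4)-r(\bar e_1)$ to their flow.

Take the union of the families with all measures halved. Its presentation first chooses a family and then an edge.

At each vertex where the conditional second moment exceeds $2$, add loops with zero flow whose mass equals the energy of the edges leaving that vertex. We call these vertices *padded*. There the presentation first decides whether to take an added loop, which has probability at least $2/3$. This is $N'$.

*Proof of (a).* The straight and retained flows leaving $v$ integrate to

$$\int_{e^-=v}a\,d\nu-\int_{e^+=v}a\,d\nu=2\pi_v\mu_v+\int_{e^+=v}r\,d\nu.$$

The correction on the four-step edges cancels the last term. The divergence of $N'$ is thus the average of the divergences of $N$ and $N_2$, which proves (a). No vertex mass has decreased, so $N'$ is admissible.

*Proof of (b).* Fix $z$, and write $x=e^+$, $y=e'^+$, and $s=\sqrt{\beta_z}$. With probability $1-s$, sample a good pair and let $\varsigma$ put mass $(1+s)/2$ on each of $x,y$. With probability $s$, sample a bad pair and let $\varsigma$ put mass $s$ on $x$.

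The mean of $\varsigma$ is the law of $x$, and

$$E\langle\varsigma,\varsigma\rangle_z\le E_z\big[\big(d(z,x)^2-\tfrac14d(x,y)^2\big)\mathbf 1_{\rm good}\big]+sE_zd(z,x)^2.$$

With $x'$ an independent copy of $x$, Lemma 2.2 gives

$$\tfrac12E_zd(x,x')^2+\varepsilon E_z\big[\tfrac14d(x,y)^2\mathbf 1_{\rm good}+d(z,x)^2\mathbf 1_{\rm bad}\big]\le(1+\varepsilon+s)E_zd(z,x)^2.$$

Multiply by $2^{-\ell}\pi_z$ and sum over $z$. The first term becomes $\mathcal D(N_1)$. The bracket becomes the cost of the first two families before halving, which is $2\mathcal D(N')-\mathcal D(N_2)$.

*Proof of (c).* Before halving, the first two families have energy

$$\|a\|_2^2=\mathcal E-2E\xi^Tr+\|r\|_2^2.$$

Since $E_zr=0$, the third has energy $\mathcal E(N_2)+2E\xi^Tr+2\|r\|_2^2$. The linear terms cancel, and (6.4) bounds the rest. The mass bound follows from the construction.

*Proof of (d).* The preliminary choices in the presentation only add quadratic variation, so we may treat the families separately. The straight flow generated from an edge $e$ is

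$$\xi(e)+(Y+G\mathbf 1_{\rm bad})(\bar e).\tag{6.5}$$

By concavity, and centering as in (6.3), the four-step family has potential at least

$$\tfrac14\big(\Psi(\xi-2\bar r)+2\Psi(\xi)+\Psi(\xi+2r)\big)-C\eta,$$

where $\bar r(e)=r(\bar e)$.

Apply Lemma 6.3 to $\xi+2r$, conditioning on the tail. Apply it to $\xi-2\bar r$ and to (6.5), using $\xi(e)=-G(\bar e)-Y(\bar e)$ and conditioning on the head. Its hypotheses follow from (6.4), from $E_zGY^T=0$, and from $E_z|G|^2\mathbf 1_{\rm bad}\lesssim\zeta^2$. Since also $\Psi(N_W)\ge\Psi(N)-C\zeta$, we obtain (d).

*Proof of (e).* At unpadded vertices we keep the matrices $C_x$. Within each family, the $p$th powers of the two norms that define the defect are $O(\delta+\gamma+\zeta)$, for the following reasons.

- For straight edges, use the old coupling together with (6.5) and (6.1).
- For four-step edges, use $g=(g_1+\dots+g_4)/2$, where $g_i$ is coupled to step $i$. The triangle inequality through $Q_i$ and $Q_{i+1}$ gives $Eh(C_{e_i^-},C_{e_i^+})^p\lesssim\delta+\gamma$. Now apply (6.4), (6.1), and Lemma 5.1(a).
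- For retained edges, use an independent $g$. These edges have total mass $O(\eta)$ and mass $O(\pi_x)$ at $x$. Also $E|a|^p\mathbf 1_{\rm bad}\lesssim\delta+\zeta$ and $|C_x^{1/2}|^p\lesssim1+E_xh(Q,C_x)^p$.

Let $\xi'$ be the new flow and $Q'=[\xi']$. The choice of family adds the quadratic variation of $E_x[\xi'\mid\text{family}]$. Because $g$ is centered within each family, this variable has $L^p$ norm at most $\|\xi'-C_x^{1/2}g\|_p$. By (5.2), its contribution obeys the same bound.

At a padded vertex we use the matrix $0$. On the added loops, $Q'$ comes only from the first decision, whose conditional means have norm at most $\eta$. These loops have probability at least $2/3$, so every $\Sigma\succeq0$ satisfies $|\Sigma^{1/2}|^p\lesssim E_xh(Q',\Sigma)^p+\eta$. Hence

$$E_x|\xi'|^p+E_xh(Q',0)^p\lesssim\min_\Sigma E_xh(Q',\Sigma)^p+\eta.$$

By (6.2), the padded vertices contribute $O(\gamma(N')+\eta)$. □

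## 7. Proof of the Smoothing Theorem.

### 7.1. Balancing the Two Operations.

Let $\lambda=c_1/\Lambda$, where $c_1$ is a small constant. We then take $\varepsilon\Lambda$ small compared with $c_1$. Define

$$\Psi^*(N)=\frac{\Psi(N)}2+\frac1{2W}\sum_{s=0}^{W-1}\Psi(N_s),\qquad S(N)=\Psi^*(N_1)-\Psi^*(N),$$

$$\mathcal K=22\,\mathcal E-\Psi^*+\lambda\delta+|N|/M,\qquad\mathcal L=\mathcal D+\mathcal K.$$

By (5.1), $0\le\Psi^*\le e^3(\mathcal E+|N|/M^2)$ and $\delta\lesssim\mathcal E+|N|/M^2$. Thus

$$\mathcal D+\mathcal E+\frac{|N|}{2M}\le\mathcal L\lesssim\mathcal D+\mathcal E+\frac{|N|}M.\tag{7.1}$$

LEMMA 7.1. *If $N$ is admissible and $\ell+W+2\le M$, then*

$$\mathcal L(N_1)+2\varepsilon\mathcal L(N')\le(1+\varepsilon)\mathcal L(N)+\varepsilon\mathcal L(N_2)-\tfrac12S(N)+\varepsilon S(N_1)+O(\mathcal L(N)/M).$$

*Proof.* Normalize $|N|=1$. In this proof we omit errors of size $O(\mathcal L(N)/M)$. By (7.1), these include $\Lambda\zeta$, $\zeta\mathcal D$, and $(|N'|-1)/M$. We have

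$$S=S(N)=\frac{\Psi(N_1)-\Psi(N)}2+\frac{\Psi(N_W)-\Psi(N)}{2W}.$$

By Lemma 6.2(b), the sequence $\Psi(N_s)$ increases up to such errors. Since $W\asymp\Lambda$,

$$\gamma+|\Psi(N_W)-\Psi(N)|\le C\Lambda S.$$

For small $c_1$, Lemma 6.2 now gives

$$\mathcal K(N_1)-\mathcal K\le-\tfrac34S-\tfrac14\lambda\delta,\qquad\mathcal K(N_2)-\mathcal K\ge-S-S(N_1)-\lambda\delta.$$

Lemma 6.2(b), applied to $N'$ and its squares, gives $\Psi^*(N')\ge\Psi(N')+c\gamma(N')/\Lambda$. For small $c_1$, this gain absorbs the term $\gamma(N')$ in Lemma 6.4(e). Parts (c)–(e) of that lemma then yield

$$\mathcal K(N')-\mathcal K\le C\delta+C\Lambda S.$$

Since $\varepsilon\Lambda$ is small, the three estimates imply

$$\mathcal K(N_1)+2\varepsilon\mathcal K(N')-(1+\varepsilon)\mathcal K-\varepsilon\mathcal K(N_2)\le-\tfrac12S+\varepsilon S(N_1).$$

Adding Lemma 6.4(b) proves the claim. □

LEMMA 7.2. *Every admissible network satisfies $\Pi\lesssim\mathcal D+\mathcal E+|N|$.*

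*Proof.* We prove $\Pi\le(1+C_2/M)^{M-\ell}\mathcal L$ by downward induction on $\ell$. If $\ell>M-3W$, then $2^{-\ell}\Delta^2\le1/M$, and

$$\Pi\le2^{-\ell/2}E\big[|\xi|(d+\Delta)\big]\le\mathcal D+\mathcal E+\frac{|N|}{2M}\le\mathcal L.$$

Otherwise, we may assume $\Pi\ge0$. Put $b=(1+C_2/M)^{M-\ell-1}$ and

$$u_t=\mathcal L(N_t)-\Pi/b,\qquad u'_t=\mathcal L((N_t)')-\Pi/b,\qquad S_t=S(N_t).$$

Consider $u_t$ for $t\le W+2$, $u'_t$ for $t\le W$, and $S_t$ for $t\le W+1$. By Lemmas 6.2(a) and 6.4(a), all the networks involved have the value $\Pi$ up to $O(\mathcal L/M)$. The induction hypothesis therefore gives $u'_t\ge-C\mathcal L/M$, and $u_t\ge-C\mathcal L/M$ for $t\ge1$. Lemma 6.2(b) gives $S_t\ge-C\mathcal L/M$.

Since $\varepsilon W\lesssim1$, Lemma 6.2(a) and (7.1) show that $\mathcal L(N_t)$, $u_t$, and $S_t$ are at most $C\mathcal L$. For $0\le t\le W$, Lemma 7.1 becomes

$$u_{t+1}\le(1+\varepsilon)u_t+\varepsilon u_{t+2}-\tfrac12S_t+\varepsilon S_{t+1}+C\mathcal L/M.$$

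Multiply by $2^{-t}$, sum, and move all terms to the right. The coefficients of $u_1,\dots,u_{W+1}$ and $S_0,\dots,S_W$ are negative, with bounded sum. Those of $u_{W+2}$ and $S_{W+1}$ are at most $\eta$.

It follows that $u_0\ge-C\mathcal L/M$, with $C$ independent of $C_2$. Taking $C_2\ge C$ completes the induction. □

### 7.2. From Flows to Lipschitz Maps.

*Proof of Theorem 4.1.* Let $J_{uv}=-J_{vu}\in\mathbb R^m$, and put $\rho_{uv}=d(u,v)+1$ and $\Theta=2^{M/2}/\eta$. Note that $\Theta\le M^{31}\Delta$.

For each nonzero $J_{uv}$, create an edge with measure $|J_{uv}|/\rho_{uv}$ and flow $\rho_{uv}J_{uv}/|J_{uv}|$. At $u$, add a loop with zero flow and mass slightly greater than

$$\sum_v|J_{uv}|\rho_{uv}+\Theta\Big|\sum_vJ_{uv}\Big|.$$

This is an admissible network of level zero. Lemma 7.2 gives

$$\sum_{u,v}J_{uv}^T\big(f(v)-f(u)\big)\le C\sum_{u,v}|J_{uv}|\rho_{uv}+2C\Theta\sum_u\Big|\sum_vJ_{uv}\Big|.$$

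Equivalently, for every $J$,

$$\min_{\max|F_0-f|\le C\Theta}\ \sum_{u,v}\Big(J_{uv}^T\big(F_0(v)-F_0(u)\big)-C|J_{uv}|\rho_{uv}\Big)\le0.$$

The expression is affine in $F_0$ and concave in $J$, and $F_0$ ranges over a compact convex set. By the minimax theorem, one $F_0$ works for all $J$. It satisfies $|F_0(u)-F_0(v)|\le C(d(u,v)+1)$.

We remove the remaining additive term with the random partition of Calinescu, Karloff, and Rabani [7], analyzed as in [11]. Choose a random order of $V$, and a radius $R\in[1,n]$ with density $1/(R\ln n)$. Let $s(u)$ be the first point within distance $R$ of $u$, and set $F(u)=E\,F_0(s(u))$.

If $s(u)\ne s(v)$, the first point in the union of the two balls lies in exactly one of them. For a given point, this confines $R$ to an interval of length at most $d(u,v)$. If it is the $j$th closest point to $\{u,v\}$, it must also precede the $j-1$ closer points. Therefore

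$$E\big[R\,\mathbf 1_{s(u)\ne s(v)}\big]\le\sum_{j\le n}\frac{d(u,v)}{j\ln n}\lesssim d(u,v).$$

Since $d(s(u),s(v))+1\le d(u,v)+3R$, the map $F$ is $O(1)$-Lipschitz. Finally, $|F-f|\lesssim\Theta+n\lesssim M^{31}\Delta$. □

## 8. Conclusions.

For Laplacians on a common vertex set, the Clique-Star Lemma reduces the worst-case loss of a splitting from $\Theta(\log^2n)$ to $\Theta(\log n)$. Stars with $\Theta(\log\log n)$ leaves are necessary and sufficient for the full reduction. Three-leaf stars can lose a factor $\Omega((\log n)^{\log_23})$.

Two questions remain. For fixed $k\ge3$ we know only that $\operatorname{gap}_k(n)$ lies between $c(\log n)^{\alpha_k}$ and $C\log^2n$. Also, Carathéodory's theorem shows that the splitting in Theorem 1.2 needs at most $n(n-1)/2$ pieces, but our proof gives no efficient algorithm for finding them.

## REFERENCES

[1] A. Andoni, A. Naor, and O. Neiman, *Snowflake universality of Wasserstein spaces*, Ann. Sci. Éc. Norm. Supér., 51 (2018).

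[2] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal., 2 (1992).

[3] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, *Disorder, entropy and harmonic functions*, Ann. Probab., 43 (2015).

[4] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo, *Support-graph preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006).

[5] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[6] J. Bourgain, *On Lipschitz embedding of finite metric spaces in Hilbert space*, Israel J. Math., 52 (1985).

[7] G. Calinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005).

[8] I. Doust and A. Weston, *Enhanced negative type for finite metric trees*, J. Funct. Anal., 254 (2008).

[9] R. Eldan, D. Mikulincer, and A. Zhai, *The CLT in high dimensions: quantitative bounds via martingale embedding*, Ann. Probab., 48 (2020).

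[10] J. M. Hammersley and K. W. Morton, *A new Monte Carlo technique: antithetic variates*, Proc. Cambridge Philos. Soc., 52 (1956).

[11] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004).

[12] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math., 26 (1984).

[13] N. Kahale, *A semidefinite bound for mixing rates of Markov chains*, Random Structures Algorithms, 11 (1997).

[14] O. Kallenberg and R. Sztencel, *Some dimension-free features of vector-valued martingales*, Probab. Theory Related Fields, 88 (1991).

[15] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, *Measured descent: a new embedding method for finite metrics*, Geom. Funct. Anal., 15 (2005).

[16] U. Lang and V. Schroeder, *Kirszbraun's theorem and metric spaces of bounded curvature*, Geom. Funct. Anal., 7 (1997).

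[17] N. Lebedeva and A. Petrunin, *Curvature bounded below: a definition a la Berg–Nikolaev*, Electron. Res. Announc. Math. Sci., 17 (2010).

[18] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995).

[19] A. Naor and K. Ren, *Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$*, arXiv:2502.10543.

[20] S. Ohta, *Markov type of Alexandrov spaces of non-negative curvature*, Mathematika, 55 (2009).

[21] R. Peng and D. A. Spielman, *An efficient parallel solver for SDD linear systems*, in Proc. 46th ACM Symposium on Theory of Computing, 2014.

[22] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., 20 (1975).

[23] K.-T. Sturm, *Metric spaces of lower bounded curvature*, Exposition. Math., 17 (1999).
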